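# The Inductive Inference of Non-terminating Interleaving with Shared Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact identification of an interleaving $w_1\parallel\cdots\parallel w_k$ of finite or ultimately periodic words from its finite traces. The terms do not synchronize, their number is not fixed, and an action may occur many times in many terms. Call an expression *admissible* if no term ends in a loop $a^\omega$, and every term that is finite or ends in a loop $(a^pb^q)^\omega$ has run lengths with greatest common divisor 1. We prove that admissible expressions with the same traces have the same terms. Given a bound on its size, an admissible expression can be recovered in polynomial time from membership queries, or from a polynomial characteristic set of positive examples. Uniqueness fails if either restriction on loops is dropped. Equivalence of admissible expressions is therefore decidable in polynomial time. In contrast, when the alphabet is part of the input, trace inclusion between them is EXPSPACE-complete, and their minimal deterministic automata can be doubly exponential.

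**Key words:** inductive inference, exact identification, membership queries, interleaving, shuffle, unique factorization, infinite words.

## 1 Introduction

An observer of a concurrent system sees one stream of actions and is not told which component performed each of them. Inductive inference asks whether the components can be recovered from such streams. Ross [15] studied this question for interleavings of finite words, using a graph that records which actions always precede which others. He also reported a cyclic variant [14], and suggested that richer languages from concurrency theory might be learnable.

The difficult case arises when components share actions. A precedence graph can number the repeated occurrences of an action, but the numbers need not follow the components. For example, $ab\parallel ac$ has the traces $abac$ and $acab$, so neither $b$ nor $c$ always follows the second $a$. Berstel and Boasson [2] proved that a shuffle of finite words nevertheless determines the words, apart from the splitting of powers of a single letter. Most concurrent components do not terminate, however, and for infinite words uniqueness can fail:

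$$(aabb)^\omega\parallel(ab)^\omega\quad\text{and}\quad(ab)^\omega\parallel(ab)^\omega\parallel(ab)^\omega$$

have the same traces.

Our main result is that, among non-terminating terms, such failures come only from very short loops. Suppose that no term ends by repeating a single action. Given a size bound, every infinite term that does not end in a loop $(a^pb^q)^\omega$ can then be recovered, with its multiplicity, in polynomial time from membership queries. The remaining terms are recovered up to a regrouping of the kind displayed above. For admissible expressions this gives exact identification and unique factorization.

A second result shows that the languages being learned are far from simple. Deciding whether every trace of one admissible expression is a trace of another is EXPSPACE-complete, even when every term is a cycle of distinct actions.

Section 2 defines the language. Section 3 gives the identification algorithm, and section 4 treats inclusion. Related work and open questions are in section 5.

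## 2 Language definition and properties

### 2.1 Definition

Let $\Sigma$ be an alphabet of $\sigma\ge2$ actions.

**Definition 1.** A *term* is a nonempty finite word $u$, of size $|u|$, or an infinite word $uv^\omega$ with $v$ nonempty, of size $|u|+|v|$. We identify terms that denote the same word and use a shortest representation. An *expression* $E=w_1\parallel\cdots\parallel w_k$ is a finite multiset of terms. Its size is the sum of their sizes. □

**Definition 2.** A *parse* of a finite word $t$ assigns each position of $t$ to one of the $k$ terms, so that the positions assigned to each term spell a prefix of that term. Its *residual* is the multiset of nonempty suffixes that remain. The *trace set* $\mathcal T(E)$ consists of the words that have a parse. A trace is *decisive* if all its parses have the same residual. □

Trace sets are closed under prefixes, and a residual of $E$ is no larger than $E$. If $t$ is decisive with residual $F$, then $tt'\in\mathcal T(E)$ exactly when $t'\in\mathcal T(F)$. A membership oracle for $E$ thus provides one for $F$.

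A *run* of a word is a maximal block of equal actions. Write $x^{[m]}$ for the word obtained by repeating each action of $x$ exactly $m$ times. For example, $(abb)^{[2]}=aabbbb$.

**Definition 3.** Let $w$ be a term with no infinite run. Its *scale* $m$ is the greatest common divisor of its run lengths. Its *shape* is the word $x$ with $w=x^{[m]}$. The *mass* of a shape in $E$ is the sum of the scales of the terms having that shape.

A term is *alternating* if it ends in $(a^pb^q)^\omega$ with $a\ne b$ and $p,q\ge1$. An expression is *admissible* if it has no infinite run and all its finite or alternating terms have scale 1. □

A shape is obtained by keeping every $m$th action, so it is no larger than its term. Admissibility places no restriction on a term whose shortest loop, read cyclically, has three or more runs. It also allows every term that has no infinite run and has some run of length one.

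### 2.2 Trace properties

We first check that neither restriction on loops can be dropped.

**Lemma 4.** *The expressions $a^\omega$ and $a^\omega\parallel a^\omega$ have the same traces. So do $(aabb)^\omega\parallel(ab)^\omega$ and $(ab)^\omega\parallel(ab)^\omega\parallel(ab)^\omega$.*

**Proof:** The first claim is clear. For the second, let the height of a word be its number of $a$'s minus its number of $b$'s. Three copies of $(ab)^\omega$ generate exactly the words whose prefixes have heights in $[0,3]$, and the other expression generates only such words.

Extend any such word until it ends at height 0 or 3, and cut it at every visit to these heights. A piece starting at height 0 has one of three forms:

$$[ab],\qquad aab\,[(ab)^j]\,b,\qquad a\,[(ab)^j]\,a\,[a]\qquad(j\ge0).$$

Give the bracketed actions to $(ab)^\omega$ and the others to $(aabb)^\omega$. Afterwards both terms are at their lowest points or both are at their highest. Pieces starting at height 3 are symmetric. □

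For the rest of this section and all of section 3, terms have no infinite run.

Our queries repeatedly take as many copies of one action as possible. Given actions $b_1,\dots,b_r$, the *greedy continuation* of a trace $t$ is $tb_1^{n_1}\cdots b_r^{n_r}$, where $(n_1,\dots,n_r)$ is lexicographically greatest subject to this word being a trace. By prefix closure, membership queries find the exponents one after another. Each exponent is at most the size of the expression, because no run is longer than the size of its term.

**Lemma 5.** *In the greedy continuation of the empty trace, at step $s$ every term executes all the leading copies of $b_s$ in what remains of it. The resulting trace is decisive.*

**Proof:** The word $b_1^j$ is a trace exactly when $j$ is at most the total length of the leading $b_1$-runs. At equality, every parse removes precisely those runs. Apply induction to the residual. □

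Fix an ordering $a_1,\dots,a_\sigma$ of $\Sigma$, and extend it by $a_{s+\sigma}=a_s$. We call the index $s$ a *slot*, and one pass through the ordering a *round*. Factor a term as

$$w=a_1^{g_1(w)}a_2^{g_2(w)}\cdots,$$

taking each exponent in turn as large as possible. Let $\partial w$ be what remains after the first round. By lemma 5, one greedy round replaces every term $w$ by $\partial w$.

The nonzero numbers $g_s(w)$ are the run lengths of $w$, in order. Each round removes at least one run from a nonempty word, and $\partial(w^{[m]})=(\partial w)^{[m]}$. Call a nonempty word *recurrent* if $\partial^Rw=w$ for some $R\ge1$.

**Lemma 6.** *Let $w$ be a term of size at most $n$.*

*(a) For $t\ge n$, the word $\partial^tw$ is empty or is recurrent with period at most $n$.*

*(b) The map $\partial$ permutes the recurrent words and preserves their scales.*

*(c) Suppose that $w$ is infinite and not alternating. For at least one of the orderings $a_1,a_2,\dots,a_\sigma$ and $a_1,a_\sigma,\dots,a_2$, we have $\partial^{t+1}w\ne\partial^tw$ for all $t$.*

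**Proof:** Part (a) holds because $w$ has at most $n$ distinct nonempty suffixes.

For (b), every map permutes its periodic points. If $z$ is recurrent, then each of $z$ and $\partial z$ is obtained from the other by deleting whole runs. They therefore have the same set of run lengths.

For (c), if $\partial^{t+1}w=\partial^tw$, then $w$ ends in a loop $(a_1^{p_1}\cdots a_\sigma^{p_\sigma})^\omega$ with all $p_i\ge0$. If this happens for both orderings, the loop visits its actions in one cyclic order and also in the reverse order. It then has at most two actions, which is excluded. □

## 3 Exact identification

### 3.1 The problem

The learner receives $\Sigma$ and an upper bound $n$ on the size of an unknown expression $E$. It may ask whether a word belongs to $\mathcal T(E)$. In other words, it may test whether the system is able to perform a given sequence of actions.

**Theorem 7.** *Let $E$ have size at most $n$ and no infinite run. A deterministic algorithm, given $\Sigma$, $n$ and a membership oracle for $\mathcal T(E)$, computes the following in time polynomial in $n$ and $\sigma$:*

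*(a) all shapes occurring in $E$, with their masses;*

*(b) all infinite, non-alternating terms of $E$, with their multiplicities.*

*In particular, it recovers $E$ exactly if $E$ is admissible.*

The algorithm rations one action. If there are too few copies of $a$ to start every term that begins with $a$, some terms must fall one round behind. The greedy continuation then solves a knapsack problem, choosing which terms to start. The slopes of its value function reveal the shapes. To find the scales, we use the same device to move terms out of phase one at a time.

### 3.2 The algorithm

Put $D=3n$. Vectors are compared lexicographically. This order is preserved by addition and by multiplication by positive numbers.

#### 3.2.1 Rates

Let $a=a_1$, and let $w$ begin with $a$. Write $e(w)=g_1(w)$ for the length of its first run. Put $\hat g_s=g_s$ for $s\ge2$, and $\hat g_s=0$ for $s\le1$. The *gain* and the *rate* of $w$ are

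$$\gamma(w)=\big(\hat g_s(w)-\hat g_{s-\sigma}(w)\big)_{2\le s\le\sigma D},\qquad \rho(w)=\gamma(w)/e(w).$$

The gain compares starting $w$ now with starting it one round later.

**Lemma 8.** *We have $\rho(w)\ge0$, with equality only if $w$ is a power of $a$. Two terms of size at most $n$ that begin with $a$ have the same rate if and only if they have the same shape. The shape is computable from the rate in polynomial time.*

**Proof:** If $w$ has a second run, its length is the first nonzero entry of $\gamma(w)$. Otherwise $\gamma(w)=0$. Replacing $w$ by $w^{[m]}$ multiplies both $\gamma$ and $e$ by $m$, so the rate depends only on the shape.

Conversely, the recurrence $\hat g_s=\gamma_s+\hat g_{s-\sigma}$ recovers $g_s(w)/e(w)$ for all $s\le\sigma D$. List the runs of $w$ as pairs (action, length divided by $e(w)$), padding with blanks if $w$ is finite. Each round removes a run, so we have recovered the first $3n$ entries of this list.

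The list has preperiod and period at most $n$. This is clear for a finite term. In $uv^\omega$, some run begins at a position between $|u|+2$ and $|u|+|v|+1$. From there the runs repeat, with at most $|v|$ runs in each repetition.

By the theorem of Fine and Wilf [6], two sequences with periods $p$ and $q$ that agree on their first $p+q$ entries are equal. Hence the first $3n$ entries determine the whole list. Trying all preperiods and periods up to $n$ finds it, and clearing denominators gives the shape. □

#### 3.2.2 Shape inference

Let $E_a$ be the multiset of terms beginning with $a$. Extend $e$ and $\gamma$ additively to multisets. The number $N=e(E_a)$ is the largest $h$ for which $a^h$ is a trace.

For $0\le h\le N$, the *probe* $P_h$ is the greedy continuation of $a^h$ through slots $2,\dots,\sigma D$. Let $\nu(h)$ be its vector of exponents in these slots. Let $\delta$ be the unit vector of slot $\sigma+1$. The *profile* of $E$ is the function

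$$K(h)=\nu(h)-\nu(0)+h\delta,$$

which can be computed by membership queries.

A parse of $a^h$ *releases* those terms of $E_a$ whose first run it completes. It *delays* the other terms of $E_a$.

**Lemma 9.** *$K(h)$ is the maximum of $\gamma(S)$ over the multisets $S$ released by parses of $a^h$. Every parse of $P_h$ begins with a parse of $a^h$ attaining this maximum. It leaves $\partial^{D-1}w$ of each delayed term $w$, and $\partial^Dw$ of every other term.*

**Proof:** Fix a parse of $a^h$ that releases $S$, and apply lemma 5 to its residual.

A term that is not delayed contributes $g_s(w)$ actions to slot $s\ge2$. A delayed term contributes nothing to slots $2,\dots,\sigma$. It finishes its first run in slot $\sigma+1$, and contributes $g_{s-\sigma}(w)$ to each later slot $s$. Together, the delayed terms contribute $N-h$ actions to slot $\sigma+1$. The greedy exponent vector of this residual is therefore

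$$\beta+(N-h)\delta+\gamma(S),\qquad\text{where}\quad \beta_s=\sum_{w\notin E_a}g_s(w)+\sum_{w\in E_a}\hat g_{s-\sigma}(w).$$

The vector $\beta$ depends neither on $h$ nor on the parse.

The possible continuations of $a^h$ form the union of the trace sets of its residuals. Thus $\nu(h)$ is the greatest of the displayed vectors. Since $\nu(0)=\beta+N\delta$, the formula for $K(h)$ follows.

A parse of $P_h$ must pass through a residual whose greedy vector is at least $\nu(h)$, and hence equal to it. Lemma 5 then determines what remains of each term. □

Let $\rho_1>\cdots>\rho_r$ be the distinct rates in $E_a$. Let $C_j$ consist of the terms of rate $\rho_j$, which by lemma 8 are all the terms of one shape. Put $h_0=0$ and $h_j=e(C_1\cup\cdots\cup C_j)$. Let $\bar K$ be the continuous function with $\bar K(0)=0$ and slope $\rho_j$ on $[h_{j-1},h_j]$.

The next lemma is the ratio rule for the fractional knapsack problem [4], with vector values.

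**Lemma 10.** *For all $h$ we have $K(h)\le\bar K(h)$, with equality at every $h_j$.*

*Suppose that $\rho_j>0$ and $h_{j-1}\le h\le h_j$. Then equality holds if and only if some $S'\subseteq C_j$ has $e(S')=h-h_{j-1}$. In that case the maximizing parses of $a^h$ are those that release exactly $C_1\cup\cdots\cup C_{j-1}\cup S'$ for such an $S'$.*

**Proof:** Let $h_{j-1}\le h\le h_j$, and let a parse of $a^h$ release $S$. Then $e(S)\le h$. With the evident notation for unions of classes,

$$\bar K(h)-\gamma(S)=\sum_{w\in C_{<j}\setminus S}e(w)\big(\rho(w)-\rho_j\big)+\sum_{w\in S\setminus C_{\le j}}e(w)\big(\rho_j-\rho(w)\big)+\big(h-e(S)\big)\rho_j .$$

Every summand is nonnegative. All of them vanish if $C_{<j}\subseteq S\subseteq C_{\le j}$ and $e(S)=h$, and every such $S$ is released by some parse. If $\rho_j>0$, they all vanish only in this case. □

**Corollary 11.** *From the profile one can compute every $h_j$ and $\rho_j$, and hence the shape and mass of every $C_j$. If $\rho_j>0$, the following also hold.*

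*(a) The probes $P_{h_{j-1}}$ and $P_{h_j}$ are decisive. The first delays exactly $C_{\ge j}$, and the second delays exactly $C_{>j}$.*

*(b) Let $h^*$ be the largest $h<h_j$ with $K(h)=\bar K(h)$. Then $h_j-h^*=e(w)$, where $w$ is a term of least scale in $C_j$. The probe $P_{h^*}$ is decisive, and it delays exactly $C_{>j}$ and one copy of $w$.*

**Proof:** By lemma 10, $h_j$ is the largest $h>h_{j-1}$ that maximizes

$$\frac{K(h)-K(h_{j-1})}{h-h_{j-1}},$$

and the maximum is $\rho_j$. Lemma 8 gives the shape $x$ of $C_j$. Its mass is $(h_j-h_{j-1})/e(x)$.

For (a), the only possible choices of $S'$ are $\emptyset$ and $C_j$, respectively. For (b), $e(C_j\setminus S')$ must be positive and as small as possible. So $C_j\setminus S'$ is a single term of least scale, and all such terms are the same word. In each case lemma 9 shows that the residual is unique. □

#### 3.2.3 Scale inference

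Corollary 11(b) reveals the least scale in a class. To reach the others, we must remove the revealed term from the class without letting any term enter it.

**Lemma 12.** *Let $F$ have size at most $n$, and let all its terms be recurrent. Let $y$ be a given recurrent shape of size at most $n$ with $\partial y\ne y$. Then the multiset of scales of the terms of shape $y$ in $F$ can be computed in polynomial time from a membership oracle for $F$.*

**Proof:** We first arrange that $a_1$ occurs in $y$. Let $\theta$ remove the leading copies of $a_1$ from a word, and let $\eta$ perform slots $2,\dots,\sigma$. Then $\partial=\eta\theta$, while the rotated ordering $a_2,\dots,a_\sigma,a_1$ has round map $\partial'=\theta\eta$. Hence $\theta$ is a bijection from the $\partial$-recurrent words to the $\partial'$-recurrent words, and it preserves periods. It preserves scales by the argument of lemma 6(b). One greedy slot applies $\theta$ to every term, so it gives an instance of the same problem for the rotated ordering. After fewer than $\sigma$ such steps, the first action of the ordering occurs in $y$.

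Let $O=\{y,\partial y,\dots,\partial^{R-1}y\}$ be the orbit of $y$, so that $2\le R\le n$. Copies of $a_1$ are consumed only at the start of a round. Therefore some member of $O$ begins with $a_1$. Among those members, let $y^*$ be the one of **least** rate. It is unique, and its rate is positive, by lemma 8.

Perform fewer than $R$ greedy rounds to carry $y$ to $y^*$. By lemma 6(b), the scales we want are now exactly those of the terms of shape $y^*$. Repeat the following steps.

1. Compute the profile of the current residual. Stop if no class has shape $y^*$.
2. Use corollary 11(b) to record the least scale in that class, and execute the probe $P_{h^*}$.
3. Execute further greedy rounds, so that these and the $D$ rounds of the probe total a multiple of $R$.

Consider the terms whose shapes lie in $O$. Those that do not begin with $a_1$ are not delayed. Neither are those that begin with $a_1$ and have a shape other than $y^*$, since their rates are greater. So exactly one term with shape in $O$ is delayed, namely the one whose scale was recorded.

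After step 3, that term has shape $\partial^{-1}y^*\ne y^*$, and every other term with shape in $O$ is back where it began. Terms with shapes outside $O$ remain recurrent and stay in their own orbits.

Each iteration thus removes one term from the class of $y^*$, records its scale, and adds no term to the class. There are at most $n$ iterations. All traces executed are decisive, so an oracle for the current residual is always available. □

#### 3.2.4 Hypothesis construction

The terms of $E$ need not be recurrent, and different terms may become equal after a few rounds. We separate them by comparing two probes that differ on just one class. Figure 1 gives the complete algorithm.

> 1. For each action $a$, compute the profile for an ordering beginning with $a$. Record all shapes and masses.
> 2. For each infinite, non-alternating shape $x$:
>    - (a) Choose an ordering that begins with the first action of $x$ and has $\partial^Dx\ne\partial^{D-1}x$. Compute its profile, and let $C_j$ be the class of $x$.
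>    - (b) Let $F^-$ and $F^+$ be the residuals of $P_{h_{j-1}}$ and $P_{h_j}$.
>    - (c) Write $\partial^{D-1}x=y^{[c]}$, where $y$ is a shape. Apply lemma 12 to $y$ in both $F^-$ and $F^+$.
>    - (d) For each $m$, output $x^{[m]}$ with multiplicity equal to that of $y^{[cm]}$ in $F^-$ minus that of $y^{[cm]}$ in $F^+$.
> 3. For each other shape $x$, of mass $\mu$, output $\mu$ copies of $x$.

*Figure 1: The identification algorithm*

#### 3.2.5 Example inference

Let $E=(abc)^\omega\parallel(aabbcc)^\omega$. Step 1 finds the single shape $y=(abc)^\omega$, with mass 3. For the ordering $a,c,b$, its orbit is $\{(abc)^\omega,(cab)^\omega\}$. Both terms are recurrent, so we can illustrate lemma 12 on $E$ itself.

Initially $h_1=3$ and $h^*=2$, which reveals scale 1. The residual after this iteration is $(cab)^\omega\parallel(aabbcc)^\omega$. Now $h_1=2$. A single $a$ releases nothing, so $h^*=0$, which reveals scale 2. Three copies of $(abc)^\omega$ would instead have produced the scales $1,1,1$.

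The procedure does not apply to the example in lemma 4, because $\partial(ab)^\omega=(ab)^\omega$. There a delayed term falls back into the class it was meant to leave.

#### 3.2.6 Algorithm analysis

**Proof of theorem 7:** Part (a) is corollary 11, applied once for each action.

For part (b), the ordering in step 2(a) exists by lemma 6(c). Since $x$ is infinite, $\rho_j>0$, and both probes in step 2(b) are decisive. Since $D-1\ge n$, all terms of $F^-$ and $F^+$ are recurrent. The shape $y$ is recurrent and $\partial y\ne y$, so lemma 12 applies.

By lemma 9 and corollary 11(a), each term outside $C_j$ leaves the same suffix in $F^-$ as in $F^+$. A term $x^{[m]}$ of $C_j$ leaves $y^{[cm]}$ in $F^-$ and $(\partial y)^{[cm]}$ in $F^+$. The second of these does not have shape $y$. The subtraction in step 2(d) therefore gives the multiplicity of $x^{[m]}$ in $E$.

If $E$ is admissible, all remaining terms have scale 1. Their masses are then their multiplicities, and step 3 is correct.

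A profile requires at most $n+1$ probes. Each probe has $O(\sigma n)$ slots, and each slot takes $O(n)$ queries. The algorithm computes $O(\sigma+n^2)$ profiles, and so asks $O(\sigma n^3(\sigma+n^2))$ queries. Each query consists of $O(n)$ probes and waiting periods, and has length $O(\sigma n^3)$. The remaining computation is polynomial. □

**Corollary 13.** *Two admissible expressions have the same trace set if and only if they are the same multiset of terms. Their equivalence is decidable in polynomial time.*

**Proof:** Run the algorithm with a bound $n$ valid for both. Equal trace sets give equal answers, and hence equal outputs. Equality of two terms is decidable in polynomial time by the Fine–Wilf theorem. □

**Corollary 14.** *For each admissible $E$ of size at most $n$, there is a set $S_E\subseteq\mathcal T(E)$ of total length polynomial in $n$ and $\sigma$ with the following property. One polynomial-time algorithm recovers $E$ from $\Sigma$, $n$ and any finite sample $S$ with $S_E\subseteq S\subseteq\mathcal T(E)$.*

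**Proof:** Let $S_E$ consist of the queries that receive the answer yes when the algorithm runs on $E$. Simulate the algorithm, answering yes exactly for the words in $S$. By induction, every answer is correct. □

If equivalence queries are also allowed, the bound $n$ need not be known. Try $n=1,2,4,\dots$, abandon any attempt that fails or exceeds its time bound, and submit each completed hypothesis.

## 4 The complexity of inclusion

In the protocol of [15], a teacher refutes a hypothesis by giving a trace of the target that the hypothesis lacks. Deciding whether such a trace exists is an inclusion problem. We show that for cyclic terms it is as hard as inclusion for exponentially large nondeterministic automata.

A *safe net* is a finite Petri net in which no reachable marking puts two tokens on one place. Each transition $t$ has a set $\mathrm{pre}(t)$ of input places, a set $\mathrm{post}(t)$ of output places, and a label in $\{0,1\}$. A binary word is *firable* if it labels a firing sequence from the initial marking. The net is *universal* if every binary word is firable.

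The next lemma is an instance of the method of Meyer and Stockmeyer [13]; compare [9]. We include a proof of the exact form needed.

**Lemma 15.** *Universality of safe nets is EXPSPACE-hard. There are non-universal safe nets, of size polynomial in $q$, in which all words shorter than $2^{2^q}$ are firable.*

**Proof:** Take a deterministic machine that, on a given input, uses space $2^q$ and either accepts or runs forever. Write its successive configurations as a word $c_1c_2\cdots$. Each configuration starts with a separator and has length $L=2^q+d$. The first consists of $d\ge2$ explicit symbols followed by $2^q$ blanks. For a fixed local rule $f$,

$$c_{i+L}=f(c_{i-1},c_i,c_{i+1})\qquad(i\ge2).$$

Code the symbols by binary blocks of fixed length. Call a block *final* if it records the accepting state.

A nondeterministic reader can do any of three things:

- compare the first $L+1$ blocks with $c_1\cdots c_{L+1}$;
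- simply pass over blocks;
- after passing over some blocks, remember three consecutive blocks, skip $L-2$ more, and compare the next with the value of $f$.

On finding a mismatch, it enters a sink state that reads everything. Outside the sink, it refuses the last bit of a final block unless that block is the mismatch it has found.

Suppose that the machine does not accept. A word with no incorrect complete block can be passed over. In any other word, the reader can find the first incorrect block. So every word can be read. If the machine accepts, the correct encoding up to its first final block cannot be read, although every shorter word can.

The reader needs polynomially many control states and one $q$-bit counter, used at most once to count $2^q$ blocks. Use one place for each control state and two for each counter bit. An increment, with its overflow test, needs one transition for each possible number of trailing ones. This gives a safe net of polynomial size, which is universal exactly when the machine does not accept.

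For the last claim, use a machine that counts through all $2^q$-bit numbers before accepting. □

**Theorem 16.** *With the alphabet part of the input, deciding $\mathcal T(X)\subseteq\mathcal T(Y)$ for expressions $X$ and $Y$ is EXPSPACE-complete. Hardness holds when $X$ has two terms and every term of $X$ and $Y$ is $v^\omega$, where $v$ consists of at least two actions, all distinct. In particular, it holds for admissible expressions.*

**Proof:** An expression defines a nondeterministic automaton with exponentially many states, which gives the upper bound.

For hardness, take a safe net. For $j=0,1$, add an unmarked place $r_j$ and a transition $t_j$, labelled $j$, with $\mathrm{pre}(t_j)=\mathrm{post}(t_j)=\{r_j\}$. These transitions can never fire, so the firable words are unchanged.

Introduce actions $s_j,k_j,f_j$ for $j=0,1$, and actions $p^-,p^+$ for each place $p$. Let $B$ be the concatenation of the words $p^-p^+$ over all places. Obtain $B_t$ from $B$ by deleting $p^-$ for $p\in\mathrm{pre}(t)$ and $p^+$ for $p\in\mathrm{post}(t)$. Obtain $B'_j$ from $B$ by deleting $r_j^+$. Put

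$$H_j=s_jk_jBf_j,\qquad X=H_0^\omega\parallel H_1^\omega .$$

For a binary word $z$, let $H(z)$ be the corresponding concatenation of blocks $H_0$ and $H_1$. The expression $Y$ has four kinds of term:

- a *transition term* $(s_jk_jB_tf_j)^\omega$ for each transition $t$ with label $j$;
- a *place term* for each place $p$, which is $(p^-p^+)^\omega$ if $p$ is initially marked and $(p^+p^-)^\omega$ otherwise;
- two *helper terms* $(k_jB'_j)^\omega$, for $j=0,1$;
- four *overlap terms* $(s_is_jf_if_j)^\omega$ and $(s_is_jf_jf_i)^\omega$, for $\{i,j\}=\{0,1\}$.

Say that a residual of $Y$ *represents* a marking if two conditions hold. Every term other than the place terms is at the start of its cycle, and the term of place $p$ is waiting for $p^-$ exactly when $p$ is marked.

*Claim: from a residual representing a reachable marking, the parses of $H_j$ correspond to the firings of transitions labelled $j$, and each leaves a residual representing the new marking.*

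The term that executes $f_j$ must first execute the only $s_j$ in the block. It is not an overlap term, since those also need $s_{1-j}$. It is therefore the term of some transition $t$, and it executes its entire cycle. This includes the only $k_j$, so no helper can start.

The actions left over are $p^-$ for $p\in\mathrm{pre}(t)$ and $p^+$ for $p\in\mathrm{post}(t)$. Only the place terms can execute them. Since $p^-$ precedes $p^+$ in $B$, every input place must be marked, and the place terms end up representing the new marking. Conversely, a firing of $t$ gives such a parse. Safety ensures that each output place is empty when its $p^+$ arrives. This proves the claim.

Hence $H(z)\in\mathcal T(Y)$ exactly when $z$ is firable. Every $H(z)$ is a trace of $X$, so inclusion implies universality.

Conversely, suppose that the net is universal. Take a trace of $X$ with a parse, and extend it until both terms have completed their current cycles. If no two executions of cycles overlap in time, the word is some $H(z)$ and belongs to $\mathcal T(Y)$.

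Otherwise it has the form $H(z)z'$, where $z'$ begins with an execution of $H_i$ during which an execution of $H_j$ starts, and $i\ne j$. Parse $H(z)$ by a firing sequence. The places $r_0$ and $r_1$ are still unmarked. Parse $z'$ as follows.

1. The $s$- and $f$-actions of the first executions of $H_i$ and $H_j$ occur in the order $s_is_jf_if_j$ or $s_is_jf_jf_i$. Give them to the matching overlap term.
2. For $l=0,1$, the rest of the first execution of $H_l$ is $k_lB$. Give its $r_l^+$ to the place term of $r_l$, and everything else to helper $l$.
3. Give every later execution of $H_l$ to the transition term of $t_l$ and the place term of $r_l$.

Steps 2 and 3 use disjoint sets of terms for $l=0$ and $l=1$. They therefore succeed however the two sequences of executions are interleaved. By prefix closure, the original trace belongs to $\mathcal T(Y)$. □

**Corollary 17.** *For some $\epsilon>0$ there are admissible expressions $X$ and $Y$, of arbitrarily large total size $n$, such that $\mathcal T(X)\setminus\mathcal T(Y)$ is nonempty but has no word shorter than $2^{2^{n^\epsilon}}$. Moreover, every deterministic automaton for $\mathcal T(Y)$ has at least $2^{2^{n^\epsilon}}$ states.*

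**Proof:** Apply the construction to the nets in the last claim of lemma 15. The proof of theorem 16 parses a trace of $X$ whenever the associated word $z$ is firable, and $z$ is no longer than that trace. This gives the bound on length.

The expression $X$ has a nondeterministic automaton with at most $n^2$ states. If $\mathcal T(Y)$ has a complete deterministic automaton with $d$ states, their product accepts a word of the difference of length less than $dn^2$. Decreasing $\epsilon$ absorbs the factor $n^2$. □

## 5 Conclusion

Admissible interleavings are determined by their traces and, given a size bound, can be identified in polynomial time. This holds although they may have any number of non-terminating terms over a shared alphabet. Their equivalence problem is in P, while their inclusion problem is EXPSPACE-complete. The learner avoids that complexity because it never has to parse a trace or compare two hypotheses.

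The closest earlier result is the uniqueness theorem of Berstel and Boasson [2] for finite words. Biegler, Daley and McQuillan [3] compute in polynomial time the two words of a finite shuffle that is presented by a deterministic automaton. Eremondi, Ibarra and McQuillan [5] extend this to nondeterministic automata. Reading a maximal power of a letter is a familiar device in this finite theory, and we claim no novelty for it. The new steps here are the recovery of whole infinite shapes from a lexicographic knapsack profile, and the recovery of scales by delaying one term at a time. We know of no earlier uniqueness theorem or polynomial learner of this kind for infinite terms with shared actions.

Angluin's algorithm [1] learns these trace sets as regular languages, but by corollary 17 its output can be doubly exponential. Compositional learners handle components with branching, which we do not. They assume that components have disjoint alphabets [10], or that they synchronize on the actions they share [7]. In either case an action identifies the components that perform it.

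Mayer and Stockmeyer [12] proved EXPSPACE-completeness of inequivalence for regular expressions with interleaving. Jategaonkar and Meyer [9] and Valmari and Kervinen [16] obtained related bounds for safe nets and for compositions of transition systems, and Hirshfeld [8] proved undecidability for a class of shuffle expressions. All these models allow choice. Theorem 16 needs no choice, synchronization, hiding or nesting. For finite terms, membership is already NP-complete [11, 17].

Several cases remain open. Lemma 4 shows that loops $a^\omega$ and alternating terms of scale greater than one satisfy nontrivial identities, and we have not classified them. The restriction on finite terms comes from our method: they end before lemma 12 can separate them. By [2], it is not needed for uniqueness when all terms are finite, apart from powers of one action. We have also not treated the synchronization sets of [14, 15]. Finally, our examples are chosen by the learner or by a helpful teacher, and the number of randomly scheduled traces needed to identify cyclic terms is a separate question.
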